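\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[A lower bound for chains of mean-field type]{A lower bound on the differential order of optimal controls for finite Schl\"ogl chains of mean-field type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E20, 60J27, 49N80, 34M15, 12H05}
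\keywords{Mean-field, nonlinear Markov chain, stochastic maximum principle, closed form, Riccati equation, irreducibility}

\begin{abstract}
We determine how far the optimality system given by the stochastic maximum principle can be simplified for a class of Markov chains of mean-field type. The chain lives on $\{0,\dots,n\}$ with $n\ge2$, and its death intensity contains the term $u(t)+\beta E[x(t)]$ with $\beta>0$. The running cost is $u^2/2$ and the terminal cost is strictly increasing. For all values of the remaining constant intensities, every horizon and almost every initial law, we prove that near the terminal time the optimal control and the optimal mean satisfy algebraic differential equations of order $2n-1$, and cannot be obtained by solving in succession linear systems of any size and algebraic differential equations of lower order. We also revisit the two-state variance problem of Choutri and Tembine. For each horizon and all but at most nine initial laws of full support, a nonzero optimal control is an elliptic function which, contrary to the formula proposed there, cannot be obtained from Riccati equations.
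\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This paper asks how explicit a minimizer of the cost functional
\begin{equation}\label{J}
J(u):=E^u\left[\frac12\int_0^Tu^2(t)\,dt+h(x(T))\right]+\gamma\Var^u(x(T))
\end{equation}
can be, when $x$ is a pure jump process on $I=\{0,1,\dots,n\}$ whose intensities under $P^u$ are
\begin{equation}\label{lambda}
\lambda^u_{ij}(t):=\nu_{ij}+\big(u(t)+\beta E^u[x(t)]\big)\one_{\{j=i-1\}},\qquad i\ne j.
\end{equation}
Here $\nu_{ij}$, $\beta$ and $\gamma$ are nonnegative constants and the control $u$ is nonnegative. For $h(x)=x$ and $\gamma=0$, this is a finite-state version of the mean-field Schl\"ogl model of Choutri and Tembine \cite[Example 3]{CT}. The case $n=1$ contains their other two examples.

Building on \cite{CDT}, the paper \cite{CT} derives a stochastic maximum principle (SMP) for Markov chains of mean-field type. It proposes closed forms for the optimal controls in the three examples, the most involved of which needs one scalar Riccati equation. This is what diffusions would suggest, since their linear-quadratic mean-field problems are solved by Riccati equations in every dimension \cite{Yong}. However, the computations in the examples of \cite{CT} omit a jump term, as we explain in Section 4. We show that, for \eqref{J}--\eqref{lambda} with $\beta>0$, there is in general no corrected formula of the same kind.

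The maximum principle leads to a polynomial Hamiltonian system of $2n$ equations. Since the Hamiltonian is conserved, each component of a solution satisfies an algebraic differential equation of order at most $2n-1$. Our main result, Theorem \ref{main}, is the matching lower bound. Let $n\ge2$, $\beta>0$, $\gamma=0$, and let $h$ be strictly increasing. Then, for all $\nu$ and $T$ and almost every initial law, the optimal control and the optimal mean have order exactly $2n-1$ near $T$. Moreover, they cannot be reached through any finite succession of linear systems and equations of order at most $2n-2$. Already for three states this excludes formulas built from quadratures, matrix Riccati equations, elliptic functions and Painlev\'e transcendents. The coupling is responsible for this bound: for $\beta=0$, one system of order $n$ followed by a linear system is enough.

Differential algebra has been used in optimal control to prove non-integrability, for instance of the minimum-time Kepler problem \cite{OCCF}. In the opposite direction, some quadratic mean-field games are integrable \cite{BGU}. These results concern conserved quantities of the whole flow. The property proved here is irreducibility in the sense developed for the Painlev\'e equations \cite{Nis,Ume}, and we prove it for the trajectories selected by a prescribed terminal cost. Irreducibility in arbitrary order is known for equations with generic coefficients \cite{DF,Jao}, but those theorems do not apply to a given Hamiltonian system. We are not aware of an earlier result of this type for a stochastic control problem.

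The main idea is to use induction on the number of states. A theorem of Jaoui and Moosa \cite{JM}, which refines \cite{MP}, reduces the problem to showing that the optimality system has no closed subsystem. It suffices to show this for the terms of highest degree, which can be written without parameters. We expand a hypothetical subsystem in powers of the probability of the top state and find that it would contain an exact copy of the system with one state fewer. A degree count rules this out. Passing to leading terms along an invariant subvariety, and reducing to a hypergeometric equation, are devices borrowed from the theory of non-integrability \cite{Zig,Mor}. Finally, a residue computation shows that the trajectories satisfying the terminal condition are Zariski dense.

Section 2 collects the algebraic tools. In Section 3, we derive the optimality system and prove the lower bound. In Section 4, we return to the three examples of \cite{CT} and solve the two-state optimality system by elliptic functions.

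The state space is finite throughout. We make no claim about the untruncated Schl\"ogl chain.

\section{Preliminaries}
All fields have characteristic zero. A differential field is a field with a derivation $w\mapsto w'$. The derivation extends uniquely to the algebraic closure, which we denote by a bar. The letter $k$ stands for a countable algebraically closed subfield of $\CC$, on which all derivations vanish.

The \emph{order} of a holomorphic function $w$ is the least order of a nontrivial polynomial equation $\Phi(t,w,w',\dots,w^{(d)})=0$. It equals the transcendence degree of $\CC(t,w,w',\dots)$ over $\CC(t)$. We call $w$ \emph{$d$-reducible} if, on some disc, it belongs to the last term of a chain
\begin{equation}\label{chain}
\CC(t)=\mathcal K_0\subset\mathcal K_1\subset\dots\subset\mathcal K_s
\end{equation}
of differential fields of meromorphic functions, in which each step is of one of two types:
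\begin{itemize}
\item[(a)] $\td(\mathcal K_j/\mathcal K_{j-1})\le d$;
\item[(b)] $\mathcal K_j=\mathcal K_{j-1}(Z)$, where $Z$ is a fundamental matrix of a linear system $Z'=AZ$, of any size, with coefficients in $\mathcal K_{j-1}$.
\end{itemize}
Algebraic operations, exponentials, quadratures and matrix Riccati equations are allowed for every $d\ge0$. A step of type (a) may adjoin a solution of any algebraic differential equation of order at most $d$ whose coefficients have already been constructed.

Let $C$ be an algebraically closed field of constants, and let $F\supset C$ be a finitely generated field of transcendence degree $N$ with a derivation. We say that $F$ is \emph{minimal} over $C$ if
\begin{equation}\label{minimal}
\td(KF/K)\in\{0,N\}
\end{equation}
for every differential field $K\supset C$ that lies with $F$ in a common differential field. This is automatic if $N=1$.

\begin{theorem}[Jaoui and Moosa]\label{JM}
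Suppose that $F$ is purely transcendental over $C$, and that no algebraically closed differential field lies strictly between $C$ and $\ov F$. Then $F$ is minimal over $C$.
\end{theorem}

This is a special case of \cite[Theorem 1.3]{JM}, in the form stated in \cite[Fact 1.4.1]{Jao}. That result gives three alternatives for a vector field on an irreducible variety. Either a generically finite cover maps dominantly and equivariantly to a variety of smaller positive dimension, or the variety has a generically finite dominant rational map to an abelian variety, or \eqref{minimal} holds. Our hypotheses exclude the first two.

\begin{theorem}[Kimura \cite{Kim}]\label{Kimura}
Consider a second order Fuchsian equation with singular points $0,1,\infty$ and exponent differences $d_0,d_1,d_\infty$. Suppose that it has a nonzero Liouvillian solution, that is, one obtained from $\CC(z)$ by algebraic operations, quadratures and exponentials. Then one of the numbers $d_0\pm d_1\pm d_\infty$ is an odd integer, or two of the differences lie in $\frac12+\Z$, or all three are rational.
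\end{theorem}

We will often pass to leading terms, in the following setting. Let $R=k(z_1,\dots,z_N)$, and consider a derivation of the polynomial ring $k[z,\eps]$ such that $\eps'=\lambda\eps$ for a polynomial $\lambda$. Putting $\eps=0$ gives a reduced derivation on $R$. Embed $\ov{R(\eps)}$ in the field of Puiseux series in $\eps$ over $\ov R$. The least exponent in a series is its \emph{valuation}. The derivation has the form $\sum_{j\ge0}\eps^jX_j+\lambda\eps\partial_\eps$, where the $X_j$ are derivations of $R$. This formula also defines a derivation on Puiseux series, so by uniqueness it holds on $\ov{R(\eps)}$. Hence
\begin{equation}\label{lead}
(c\eps^s+\cdots)'=(c'+s\lambda|_{\eps=0}\,c)\eps^s+\cdots,
\end{equation}
where $c'$ is the reduced derivative and the dots have valuation greater than $s$.

\begin{lemma}\label{residue}
Let $L$ be an algebraically closed differential field with $k\subset L\subset\ov{R(\eps)}$. Let $L_0$ be the set of constant terms of its elements of nonnegative valuation. Put $\delta=0$ if all nonzero elements of $L$ have valuation zero, and $\delta=1$ otherwise. Then $L_0$ is an algebraically closed differential subfield of $\ov R$, and
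$$\td(L/k)=\td(L_0/k)+\delta.$$
If $\delta=0$, taking constant terms is an isomorphism of differential fields $L\to L_0$.
\end{lemma}

\begin{proof}
The residue field of an algebraically closed field is algebraically closed, and taking constant terms commutes with the derivations by \eqref{lead}. In an extension of valued fields, the transcendence degree is at least that of the residue extension plus the rational rank of the quotient of the value groups \cite[Section 3.4]{EP}. Applied to $L/k$ and to $\ov{R(\eps)}/L$, this gives
\begin{align*}
\td(L/k)&\ge\td(L_0/k)+\delta,\\
N+1-\td(L/k)&\ge N-\td(L_0/k)+1-\delta.
\end{align*}
The equality follows. The last assertion is clear.
\end{proof}

\begin{lemma}\label{poly}
Let $K$ be an algebraically closed differential field and $U\in K$. Assume that $\rho'=\frac12\rho^2-U$ has no solution in $K$. Let $r$ be transcendental over $K$, with $r'=\frac12r^2-U$.
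\begin{itemize}
\item[(i)] If a vector $w$ over $\ov{K(r)}$ satisfies $w'=Aw+g$, where $A$ and $g$ have entries in $K[r]$, then $w$ has entries in $K[r]$.
\item[(ii)] If $0\neq w\in\ov{K(r)}$ and $w'/w\in K[r]$, then $w\in K$. In particular $w'/w\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $c\in K$ and put $\tau=r-c$. Then $\tau'=c_0+c\tau+\frac12\tau^2$, where $c_0=\frac12c^2-U-c'\ne0$. Take any Puiseux expansion of $w$ in $\tau$. Suppose that it contains a term $w_s\tau^s\neq 0$ with $s\notin\{0,1,2,\dots\}$, and take the least such $s$. The coefficient of $\tau^{s-1}$ is $sc_0w_s\ne0$ in $w'$, and is zero in $Aw+g$, which is impossible.

So the entries of $w$ have no poles at finite places, and they generate an extension of $K(r)$ that is unramified at all finite places. By the Riemann--Hurwitz formula this extension is trivial, which proves (i). For (ii), apply (i) to $w$ and to $1/w$.
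\end{proof}

\begin{lemma}\label{quartic}
Let $K$ be an algebraically closed differential field, and let $F$ be a differential field that is purely transcendental over $K$. Let $f$ be a quartic polynomial with simple roots whose coefficients are constants of $K$. If $(w')^2=f(w)$ has a solution in $\ov F$ with $w'\ne0$, then it has such a solution in $K$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the elliptic curve with affine equation $v^2=f(w)$. Kolchin's logarithmic derivative \cite[Chapter V]{Kol} is a group homomorphism $\ell:\mathcal C(\ov F)\to\ov F$. It vanishes at constant points and equals $w'/v$ at the others. The given solution defines a point $(w,w')$ with $\ell=1$. If this point has $d$ conjugates over $F$, their sum belongs to $\mathcal C(F)$ and has $\ell=d$. A rational variety has no nonconstant map to $\mathcal C$, so $\mathcal C(F)=\mathcal C(K)$. Dividing by $d$ in the group $\mathcal C(K)$ gives a point with $\ell=1$, whose first coordinate is the required solution.
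\end{proof}

\section{A lower bound for the optimality system}
Let $x$ be the coordinate process on the space of c\`adl\`ag paths from $[0,T]$ to $I$. Its initial law $\xi$ is always assumed to have full support. The admissible controls are the bounded nonnegative predictable processes, and they may depend on the whole past of $x$.

If the mean in \eqref{lambda} is replaced by a given continuous function $M:[0,T]\to[0,n]$, the intensities are bounded and define a unique law. By coupling, the probabilities of an event up to time $t$ under the laws defined by $M$ and $\widetilde M$ differ by at most $\beta\int_0^t|M-\widetilde M|\,ds$. Picard iteration therefore gives a unique law $P^u$ with intensities \eqref{lambda}.

We use the tail probabilities $m_i=P^u(x(t)\ge i)$, $1\le i\le n$, as state variables, and write $q_1,\dots,q_n$ for the adjoint variables. With $m_0=1$, $m_{n+1}=0$ and $q_0=0$, set
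$$
\mu_i:=m_i-m_{i+1},\qquad M:=\sum_{i=1}^nm_i,\qquad V_i:=\sum_{l\le i}q_l,\qquad S:=\sum_{i=1}^n\mu_iq_i.
$$
Thus $\mu$ is the law of $x(t)$ and $M$ is its mean. The Hamiltonian is
\begin{equation}\label{H}
H(m,q):=\sum_{i\ne j}\nu_{ij}\mu_i(V_j-V_i)-\frac12\sum_{i=1}^n\mu_iq_i^2-\beta MS.
\end{equation}
Let $H_+$ be obtained from $H$ by replacing $q_i^2$ with $(q_i^+)^2$. The next proposition is the form that the SMP takes here, with $q_i$ in the role of the adjoint component $q_{i,i-1}$ of \cite{CT}. We prove it through the standard reduction to deterministic control (cf.\ \cite{Cec}).

\begin{proposition}\label{smp}
An optimal control exists. If $\bar u$ is optimal and $m$ is its vector of tail probabilities, then $\bar u(t)=q^+_{x(t^-)}(t)$, $dt\times dP^{\bar u}$-a.e., where
\begin{equation}\label{fb}
m'=\partial_qH_+,\qquad q'=-\partial_mH_+,\qquad q_i(T)=h(i)-h(i-1)+\gamma\big(2i-1-2M(T)\big).
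\end{equation}
\end{proposition}

\begin{proof}
Let $u$ be admissible. All $\mu_i(t)$ are positive, so we may put $v_i(t)=E^u[u(t)\mid x(t)=i]$. Taking expectations in the martingale problem gives
\begin{equation}\label{forward}
m_l'=\sum_{i\ne j}\nu_{ij}\mu_i\big(\one_{\{j\ge l\}}-\one_{\{i\ge l\}}\big)-(v_l+\beta M)\mu_l,\qquad 1\le l\le n.
\end{equation}
By Jensen's inequality, $E^u[u^2(t)]\ge\sum_{i\ge1}\mu_iv_i^2$. Equality holds only if $u(t)=v_{x(t)}(t)\one_{\{x(t)\ge1\}}$ a.s. Conversely, every bounded measurable $v\ge0$ defines an admissible feedback. So the problem is to minimize $\frac12\int_0^T\sum_{i\ge1}\mu_iv_i^2\,dt$ plus the terminal cost, subject to \eqref{forward}.

Restrict $v$ to $[0,\Lambda]^n$. The dynamics is affine and the cost is convex in $v$, so a minimizer exists by Filippov's theorem \cite{Ces}. By Pontryagin's principle, every minimizer has the form $v_i=q_i^+\wedge\Lambda$. Here $q(T)$ is the gradient of the terminal cost, as in \eqref{fb}, and $-q_i'=G_i-G_{i-1}$ with
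$$
G_i=\sum_{l\neq i}\nu_{il}(V_l-V_i)+\min_{0\le v\le\Lambda}\big(\tfrac12v^2-vq_i\big)-\beta Mq_i-\beta iS.
$$
If $V_i$ is maximal, then $q_i\ge0$ and $G_i\le-\beta iS$. If $V_j$ is minimal, then $q_j\le0$ and $G_j\ge-\beta jS$. Hence $\omega=\max V-\min V$ satisfies $-\omega'\le\beta n|S|\le\beta n\omega$ a.e. It follows that $|q_i|\le\omega\le\Lambda_0$, with $\Lambda_0$ independent of $\Lambda$. Therefore the minimum is the same for all $\Lambda\ge\Lambda_0$, and for these $\Lambda$ every minimizer satisfies $v_i=q_i^+$. Both assertions follow.
\end{proof}

We will use the following assumptions.
\begin{itemize}
\item[(A1)] $n\ge2$ and $\beta>0$.
\item[(A2)] $\gamma=0$ and $h$ is strictly increasing.
\end{itemize}
Under (A2), the vector $q^\circ:=q(T)$ has positive entries and does not depend on $\xi$. Near $T$, the trajectory $y=(m,q)$ therefore solves the polynomial system
\begin{equation}\label{ham}
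m'=\partial_qH,\qquad q'=-\partial_mH,
\end{equation}
and it extends holomorphically to a disc centred at $T$. We write $\CC(y)$ for the field generated by its components on that disc.

\begin{theorem}[Lower bound]\label{main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\nu$ and $T>0$ be arbitrary. For Lebesgue almost every initial law, every optimal trajectory $y$ has the following properties.
\begin{itemize}
\item[(i)] The controls $q_1,\dots,q_n$ and the mean $M$ are nonconstant, and every nonconstant $w\in\CC(y)$ has order exactly $2n-1$.
\item[(ii)] No nonconstant $w\in\CC(y)$ is $(2n-2)$-reducible.
\end{itemize}
Furthermore, let $\Phi(t,m,q)$ be a nonzero polynomial in $(m,q)$ whose coefficients are arbitrary functions holomorphic near $T$.
\begin{itemize}
\item[(iii)] For almost every initial law, no optimal trajectory satisfies $\Phi(t,y(t))\equiv0$ near $T$.
\end{itemize}
\end{theorem}

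Part (iii) concerns the usual method of linear-quadratic control, in which the adjoint is sought as an affine function of the state with unknown time-dependent coefficients. It shows that even an algebraic function of the law, with analytic coefficients, will not do.

The proof takes the rest of this section. Let $k$ contain $\beta$, the $\nu_{ij}$ and the values of $h$. Let $F=k(m,q)$ be the field of rational functions in $2n$ indeterminates, with the derivation $X$ defined by \eqref{ham}.

The cubic part of $H$ is $H^*=-\frac12\sum_i\mu_iq_i^2-\beta MS$, which is $H$ for $\nu=0$. Rescaling $m$ reduces it to the case $\beta=1$. Its equations are then
$$m_i'=-(q_i+M)\mu_i,\qquad q_i'=\tfrac12(q_i^2-q_{i-1}^2)+M(q_i-q_{i-1})+S.$$
Since $M'=-S-m_1M$, in the variables $r_i=q_i+M$, with $r_0=M$, they read
\begin{equation}\label{Sn}
m_i'=-r_i(m_i-m_{i+1}),\qquad r_i'=\tfrac12(r_i^2-r_{i-1}^2)-m_1M,\qquad1\le i\le n.
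\end{equation}
Let $K_n=k(m,r)$ with this derivation. The conserved quantity is
$$\Gamma_n:=2H^*=m_1M^2-\sum_{i=1}^n\mu_ir_i^2.$$

For $0\le j\le n-1$, let $B_{n,j}=k(m_1,\dots,m_j,r_1,\dots,r_{n-1})$. We equip $B_{n,j}$ and $B_{n,j}(r_n)$ with the derivation obtained from \eqref{Sn} by putting $m_{j+1}=\dots=m_n=0$. Thus $B_{n,n-1}=K_{n-1}$, and in $B_{n,j}(r_n)$ we have
$$r_n'=\tfrac12r_n^2-U,\qquad U=\tfrac12r_{n-1}^2+m_1M\in B_{n,j}.$$
The next lemma allows us to apply Lemma \ref{poly} to this equation.

\begin{lemma}\label{riccati}
If $n\ge3$, or if $(n,j)=(2,1)$, the equation $\rho'=\frac12\rho^2-U$ has no solution in $\ov{B_{n,j}}$.
\end{lemma}

\begin{proof}
Suppose that $\rho$ is a solution. We will realize the fields as fields of functions of $t$. Then $\psi=\exp(-\frac12\int\rho\,dt)$ satisfies $\psi''=\frac12U\psi$. Write $\vartheta=z\,d/dz$.

Let $(n,j)=(2,1)$. Dropping indices, we have $m'=-rm$, $r'=\frac12r^2-\frac32m^2$ and $U=\frac12r^2+m^2$. Realize $K_1$ by a solution on which $\Gamma_1=m^3-mr^2$ is a number transcendental over $k$. Put $z=m^3/\Gamma_1$. Then $z'=-3rz$ and $m^2/r^2=z/(z-1)$, so
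$$
9\vartheta^2\psi+\left(\frac{9z}{2(z-1)}-\frac32\right)\vartheta\psi=\left(\frac14+\frac{z}{2(z-1)}\right)\psi.
$$
The exponent differences at $0,1,\infty$ are $\sqrt5/6$, $1/2$ and $2/3$. But $\vartheta\psi/\psi=\rho/(6r)$ is algebraic over $\CC(z)$, so $\psi$ is Liouvillian. This contradicts Theorem \ref{Kimura}.

Let $n\ge3$. We put $m_j,\dots,m_1,r_1,\dots,r_{n-3}$ equal to zero, one at a time and in this order. At each stage the variable divides its own derivative, so \eqref{lead} applies. The valuation of $\rho$ cannot be negative, since $\rho^2$ would then have smaller valuation than both $\rho'$ and $U$. So the constant term of $\rho$ solves the reduced equation. With $a=r_{n-2}$ and $b=r_{n-1}$, we end with $\rho\in\ov{k(a,b)}$ and
$$a'=\tfrac12a^2,\qquad b'=\tfrac12(b^2-a^2),\qquad\rho'=\tfrac12(\rho^2-b^2).$$
Let $\varphi_\pm=(1\pm\sqrt5)/2$ and $z=t^{\sqrt5}$. The first two equations have the algebraically independent solutions
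$$a=-\frac2t,\qquad b=-\frac2t\,\frac{\varphi_--\varphi_+z}{1-z}.$$
As $t$ is Liouvillian over $\CC(z)$, the function $\psi$ is a Liouvillian solution of
$$5\vartheta^2\psi-\sqrt5\,\vartheta\psi=\left(\frac{\varphi_--\varphi_+z}{1-z}\right)^2\psi.$$
Here $d_0^2=(7-2\sqrt5)/5$, $d_1=\sqrt5$ and $d_\infty^2=(7+2\sqrt5)/5$. All three differences are irrational. Moreover $(d_0\pm d_\infty)^2=(14\pm2\sqrt{29})/5\notin\Q(\sqrt5)$, so none of $d_0\pm d_1\pm d_\infty$ is an integer. This again contradicts Theorem \ref{Kimura}.
\end{proof}

Let $z=(m_1,\dots,m_{n-1},r_1,\dots,r_{n-1})$, and write the equations \eqref{Sn} for these variables as
\begin{equation}\label{split}
z'=f(z)+m_ng(z)+O(m_n^2).
\end{equation}
Here $f$ is the vector field of $K_{n-1}$, and the $m_{n-1}$-component of $g$ is $r_{n-1}$. The next lemma says that no algebraic change of variables removes the term $m_ng$.

\begin{lemma}\label{nosplit}
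Let $n\ge3$ and $a\in\Q\cap(0,1]$. The equation
\begin{equation}\label{homological}
\zeta'=\big(Df(z)+ar_n\big)\zeta+\one_{\{a=1\}}\,g(z)
\end{equation}
has no nonzero solution with entries in $\ov{B_{n,n-1}(r_n)}$.
\end{lemma}

\begin{proof}
Let $A_j$ be the Jacobian matrix $Df(z)$ with $m_i=0$ for $i>j$. We first claim that, for $0\le j\le n-1$ and $\lambda\in k[r_1,\dots,r_{n-1}]$, the equation
\begin{equation}\label{hom}
\zeta'=(A_j+ar_n+\lambda)\zeta
\end{equation}
has no nonzero solution over $\ov{B_{n,j}(r_n)}$.

After a reordering of the coordinates, $A_0$ is lower triangular with diagonal entries $\pm r_i$, $i\le n-1$. For $j=0$, the first nonzero entry $w$ of a solution would therefore satisfy $w'/w=ar_n+\lambda\pm r_i$. This contradicts Lemmas \ref{poly}(ii) and \ref{riccati}. For $j\ge1$, expand a nonzero solution as $\zeta_0m_j^s+\cdots$. Since $m_j'=-r_jm_j$, formula \eqref{lead} shows that $\zeta_0$ solves \eqref{hom} with $j-1$ and $\lambda+sr_j$ in place of $j$ and $\lambda$. The claim follows by induction, and it settles the case $a<1$.

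Let $a=1$, and expand a solution of \eqref{homological} in $m_{n-1}$. Its valuation is nonnegative, since otherwise its leading coefficient would contradict the claim for $j=n-2$. Write $b=r_{n-1}$ and $r=r_n$. The constant term $w$ of its $m_{n-1}$-component is algebraic over $B_{n,n-2}(r)=K_{n-2}(b,r)$ and satisfies
\begin{equation}\label{w}
w'=(r-b)w+b.
\end{equation}
In this field $r'=\frac12r^2-W$, and both $W-\frac12b^2$ and $b'-\frac12b^2$ belong to $K_{n-2}$.

By Lemmas \ref{poly}(i) and \ref{riccati}, $w$ is a polynomial in $r$ over $\ov{K_{n-2}(b)}$, and it is nonzero. If its degree is $N$, the coefficient of $r^{N+1}$ in \eqref{w} gives $N/2=1$. So $w=w_2r^2+w_1r+w_0$. With $\mathcal Dv:=v'+bv$, equation \eqref{w} becomes
$$
\mathcal Dw_2=\tfrac12w_1,\qquad\mathcal Dw_1=w_0+2Ww_2,\qquad\mathcal Dw_0=Ww_1+b.
$$
This is a linear system with coefficients in $K_{n-2}[b]$. By Lemma \ref{poly}(i), and Lemma \ref{riccati} for the pair $(n-1,n-2)$, the $w_i$ are polynomials in $b$ over $\ov{K_{n-2}}$. Eliminating $w_1$ and $w_0$, we get
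\begin{equation}\label{third}
2\mathcal D^3w_2-2\mathcal D(Ww_2)-2W\mathcal Dw_2=b.
\end{equation}
Thus $w_2\ne0$. Let $s\ge0$ be its degree in $b$. On a polynomial of degree $l$, the operator $\mathcal D$ raises the degree by one and multiplies the leading coefficient by $(l+2)/2$. So the coefficient of $b^{s+3}$ on the left of \eqref{third} is the leading coefficient of $w_2$ times
$$
\frac{(s+2)(s+3)(s+4)}4-\frac{s+4}2-\frac{s+2}2=\frac{(s+3)(s^2+6s+4)}4\ne0.
$$
The right-hand side has degree one, a contradiction.
\end{proof}

We can now show that the optimality system has no closed subsystem.

\begin{proposition}\label{primitive}
Let $n\ge1$ and $\beta>0$, and let $C$ be the algebraic closure of $k(H)$ in $\ov F$. No algebraically closed differential field lies strictly between $C$ and $\ov F$. Moreover, $CF$ is minimal over $C$, of transcendence degree $2n-1$.
\end{proposition}

\begin{proof}
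Both assertions are trivial for $n=1$. Let $n\ge2$.

\smallskip\noindent
\emph{Step 1. The first assertion implies the second.} Use $M,\mu_2,\dots,\mu_n,q$ as coordinates, so that $\mu_1=M-\sum_{i\ge2}i\mu_i$. Then $H$ is affine in $\mu_2$. The coefficient of $\mu_2$ is nonzero, as it contains the term $-\frac12q_2^2$. Hence
\begin{equation}\label{rational}
CF=C(M,\mu_3,\dots,\mu_n,q_1,\dots,q_n)
\end{equation}
is purely transcendental over $C$, and Theorem \ref{JM} applies.

\smallskip
In Steps 2 and 3 we treat $F=K_n$, assuming the proposition for $K_{n-1}$. Put $R=B_{n,n-1}(r_n)=K_{n-1}(r_n)$ and $C_0=\ov{k(\Gamma_{n-1})}$. By Lemma \ref{riccati}, we may use Lemma \ref{poly} with $K=\ov{K_{n-1}}$ and $r=r_n$.

\smallskip\noindent
\emph{Step 2. An algebraically closed differential field $L_0$ with $C_0\subset L_0\subset\ov R$ equals $C_0$, $\ov{K_{n-1}}$ or $\ov R$.} By minimality, either $K_{n-1}\subset L_0$, or $L_0$ and $\ov{K_{n-1}}$ are algebraically independent over $C_0$. In the first case $L_0$ is $\ov{K_{n-1}}$ or $\ov R$.

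In the second case, suppose that there is $v\in L_0\setminus C_0$. Then $v$ is a transcendence basis both of $L_0/C_0$ and of $\ov R/\ov{K_{n-1}}$. Let $\Delta$ be the derivation of $\ov R$ that vanishes on $\ov{K_{n-1}}$ and has $\Delta v=v'$. It agrees with the given derivation on $L_0$. The two derivations thus commute on $L_0$ and on $\ov{K_{n-1}}$, and hence on $\ov R$. It follows that $(\Delta r_n)'=r_n\Delta r_n$. By Lemma \ref{poly}(ii), $\Delta r_n=0$. So $\Delta=0$ and $v'=0$. The same lemma now gives $v\in\ov{K_{n-1}}$, a contradiction.

\smallskip\noindent
\emph{Step 3. The induction step.} Let $L$ be an algebraically closed differential field with $k(\Gamma_n)\subset L\subset\ov{K_n}$. Apply Lemma \ref{residue} with $\eps=m_n$, for which $m_n'=-r_nm_n$. The constant term of $\Gamma_n$ is $\Gamma_{n-1}$, so $L_0$ is one of the three fields of Step 2.

Suppose that $\delta=1$. Being algebraically closed, $L$ contains an element $cm_n+\cdots$ with $c\ne0$. Its logarithmic derivative has constant term $c'/c-r_n\in L_0$. By Lemma \ref{poly}(ii), this element is not in $\ov{K_{n-1}}$. Thus $L_0=\ov R$, so $\td(L/k)=2n$ and $L=\ov{K_n}$.

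Suppose that $\delta=0$. If $L_0=C_0$, then $L=\ov{k(\Gamma_n)}$. Otherwise $K_{n-1}\subset L_0$. The isomorphism $L\to L_0$ then provides a vector $\hat z$ over $L$, with constant term $z$, such that
$$\hat z'=f(\hat z),\qquad\Gamma_{n-1}(\hat z)=\Gamma_n.$$
We show that this is impossible.

If $n=2$, the first entry $\hat m$ of $\hat z$ satisfies $(\hat m')^2=\hat m^4-\Gamma_2\hat m$ and $\hat m'\ne0$. By \eqref{rational} and Lemma \ref{quartic}, this equation has a nonconstant solution in the field of constants $\ov{k(\Gamma_2)}$, which is absurd.

If $n\ge3$, then \eqref{split} gives
$$(z-\hat z)'=f(z)-f(\hat z)+m_ng(z)+O(m_n^2).$$
Since $g\ne0$, we must have $z-\hat z=\zeta m_n^a+\cdots$ with $\zeta\ne0$ and $0<a\le1$. By \eqref{lead}, the coefficient of $m_n^a$ in the last display is equation \eqref{homological}. This contradicts Lemma \ref{nosplit}. The proposition therefore holds for every $K_n$, and so whenever $\nu=0$.

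\smallskip\noindent
\emph{Step 4. General intensities.} Write $X=X_2+X_1+X_0$, where $X_j$ has homogeneous coefficients of degree $j$. Then $X_2$ is the Hamiltonian vector field of $H^*$. Equip $F(\eps)$ with the derivation $X_\eps=X_2+\eps X_1+\eps^2X_0$, for which $\eps$ is a constant. The substitution $(m,q)\mapsto(m,q)/\eps$ extends to an embedding $\iota:\ov F\to\ov{F(\eps)}$ with $X_\eps\circ\iota=\eps\,\iota\circ X$. Since $\iota(F)(\eps)=F(\eps)$, the element $\eps$ is transcendental over $\iota(\ov F)$.

Let $L$ be an algebraically closed differential field between $C$ and $\ov F$, and let $d=\td(L/k)$. The algebraic closure of $\iota(L)(\eps)$ is stable under $X_\eps$ and has transcendence degree $d+1$. By Lemma \ref{residue}, its constant terms form an algebraically closed subfield of $\ov F$ that is stable under $X_2$ and has transcendence degree $d$. This subfield contains the constant term $H^*$ of $\eps^3\iota(H)$. By the case $\nu=0$, we get $d=1$ or $d=2n$.
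\end{proof}

Proposition \ref{primitive} concerns generic solutions of \eqref{ham}, whereas optimal trajectories end on the subspace $q=q^\circ$. The last lemma closes this gap.

\begin{lemma}\label{dense}
Assume {\rm(A1)}, and let $q^\circ\ne0$. If $P\in\CC[m,q]$ satisfies $(X^jP)(m,q^\circ)=0$ for all $m\in\CC^n$ and all $j\ge0$, then $P=0$.
\end{lemma}

\begin{proof}
Suppose that $P\ne0$, and let $P^*$ be its homogeneous part of highest degree in $m$ alone. The Hamiltonian vector field $Y$ of $-\beta MS$ raises the degree in $m$ by one, while $X-Y$ does not raise it. Hence $(Y^jP^*)(m,q^\circ)=0$ for all $m$ and $j$. So $P^*$ vanishes along the $Y$-orbit of every point $(m^\circ,q^\circ)$.

Let $A$ be the matrix with $Am=(\mu_1,\dots,\mu_n)$, and let $\one=(1,\dots,1)$. Along an orbit, $c=MS$ is constant. Where $M\ne0$ we may divide $Y$ by $\beta M$, and the orbit then solves
$$\frac{dm}{d\tau}=-Am,\qquad\frac{dq}{d\tau}=A^\top q+\frac c{M^2}\one.$$
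We have $e^{-sA^\top}\one=e^{-s}b(s)$, where $b_l(s)=\sum_{j<l}s^j/j!$. The entries of $b$ form a basis of the polynomials of degree less than $n$. With $p(s)=\sum_lm_l^\circ b_l(s)$, we obtain $M(\tau)=e^{-\tau}p(\tau)$ and
\begin{equation}\label{orbit}
m(\tau)=e^{-\tau A}m^\circ,\qquad q(\tau)=e^{\tau A^\top}\left(q^\circ+c\int_0^\tau\frac{e^sb(s)}{p(s)^2}\,ds\right).
\end{equation}
Let $\mathcal O$ be the nonempty Zariski open set of those $m^\circ$ for which $c\ne0$ and $p$ has $n-1$ distinct roots $s_1,\dots,s_{n-1}$. Take $m^\circ\in\mathcal O$.

We claim that the residues of $e^sb/p^2$ at these roots are linearly independent vectors of $\CC^n$. It is enough to show that the polynomials $\rho$ of degree less than $n$ for which $e^s\rho/p^2$ has only zero residues form a space of dimension at most one. Given such a $\rho$, choose $g=\sum_lg_l/(s-s_l)$ so that $e^s\rho/p^2-(e^sg)'$ has no double poles. Then it has no poles at all. So the rational function $\rho/p^2-g-g'$, which vanishes at infinity, is zero. It follows that $g=O(s^{1-n})$ at infinity, and hence that the polynomial $gp$ is constant. Thus $\rho$ is a multiple of $p-p'$, which proves the claim.

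Fix $\tau$ with $p(\tau)\ne0$, and continue \eqref{orbit} analytically along loops around the roots. The identities $P^*=0$ and $MS=c$ persist, and $m(\tau)$ does not change. By the claim, $q(\tau)$ is translated by all integer combinations of $n-1$ linearly independent vectors. These translates are Zariski dense in the affine hyperplane $\{q:MS(m(\tau),q)=c\}$. So $P^*(m(\tau),\cdot)$ vanishes on that hyperplane.

Finally, fix $m\in\mathcal O$ and apply this to $m^\circ=e^{\tau A}m$, for small $\tau$. The corresponding value of $c$ is $e^{2\tau}$ times a nonzero polynomial in $\tau$, so it is not constant. Thus $P^*(m,\cdot)$ vanishes on infinitely many parallel hyperplanes, and is zero. As $m\in\mathcal O$ was arbitrary, $P^*=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Call $a\in\R^n$ generic if its coordinates are algebraically independent over $k$. Since $k$ is countable, almost every $a$ is generic. The vector field in \eqref{fb} is locally Lipschitz. So solving \eqref{fb} backward from $(a,q^\circ)$ defines a locally Lipschitz map $a\mapsto m(0)$ on an open subset of $\R^n$, and this map sends null sets to null sets. Hence, for almost every initial law, every optimal trajectory has generic $m(T)$.

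Let $y$ solve \eqref{ham} with $y(T)=(a,q^\circ)$ and $a$ generic. If $P\in k[m,q]$ vanishes along $y$, then $(X^jP)(a,q^\circ)=0$ for all $j$. By genericity these polynomials in $a$ vanish identically, so $P=0$ by Lemma \ref{dense}. Thus $k(y)$ is isomorphic to $F$ as a differential field. In particular $M$ and the $q_i$ are nonconstant, since $XM$ and the $Xq_i$ are nonzero polynomials. Let $\En\in\R$ be the value of $H$ along $y$. By Proposition \ref{primitive},
\begin{equation}\label{dichotomy}
\td(K(y)/K)\in\{0,2n-1\}
\end{equation}
for every differential field $K\supset\ov{k(\En)}$ that lies with $y$ in a common differential field. Call $K$ \emph{free} if the value is $2n-1$. The field $\CC$ is free, because $y$ is nonconstant.

By \eqref{dichotomy}, an extension of a free field of transcendence degree at most $2n-2$ is free. In particular $\CC(t)$ is free. Next, let $K$ be free and let $Z$ be a fundamental matrix of $Z'=AZ$ over $K$. Adjoin to $K(Z,y)$ a matrix $W$ of new indeterminates, with $W'=AW$. Then $K(W)$ is free. The entries of $W^{-1}Z$ are constants. Adjoining them one at a time gives differential extensions of transcendence degree at most one. So $K(W,Z)$ is free, and hence so is $K(Z)$. We conclude that every field in a chain \eqref{chain} with $d=2n-2$ is free.

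Let $w\in\CC(y)$ be nonconstant. Then $\CC(w,w',\dots)$ is not free, so $y$ is algebraic over it by \eqref{dichotomy}. The order of $w$ is therefore $\td(\CC(t,y)/\CC(t))=2n-1$, and $w$ belongs to no free field containing $\CC$. This proves (i) and (ii).

For (iii), consider the set of $a\in\R^n$ such that the solution ending at $(a,q^\circ)$ satisfies $\Phi(t,y(t))\equiv0$. The Taylor coefficients of $\Phi(t,y(t))$ at $T$ are polynomials in $a$, so this set is either null or all of $\R^n$. By the first paragraph, it suffices to exclude the second case, which we now assume.

The polynomial $a\mapsto H(a,q^\circ)$ is nonconstant. So, on some open set, it forms a system of coordinates together with $n-1$ of the $a_i$. A point is generic whenever these coordinates are algebraically independent over $k$. Hence every $\En\notin k$ in some interval is attained at uncountably many generic points. The polynomials $H-\En$ are pairwise coprime, so we may choose such an $\En$ with $H-\En$ coprime to $\Phi$. Let $K$ be the countable differential field generated by $\ov{k(\En)}$ and the coefficients of $\Phi$. Each of the corresponding solutions satisfies two coprime polynomial relations over $K$, so it is algebraic over $K$ by \eqref{dichotomy}. But only countably many germs are algebraic over $K$, a contradiction.
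\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Parts (i) and (ii) of the theorem hold for every solution of \eqref{fb}, optimal or not, whose values $m_1(T),\dots,m_n(T)$ are algebraically independent over the field generated by $\beta$, $\nu$ and $h$. We do not classify the remaining solutions.
\item[(ii)] In the definition of reducibility, time remains the independent variable. The theorem concerns the control and the mean as functions of time, and not reparametrized orbits.
\end{itemize}
\end{remark}

\section{Examples}
We now go through the three examples of \cite{CT}. For $n=1$ we drop the indices and put $\alpha=\nu_{01}$ and $\sigma=\nu_{01}+\nu_{10}$. Then
\begin{equation}\label{two}
H=\alpha q-\sigma mq-\beta m^2q-\tfrac12mq^2,\qquad q'=q\big(\sigma+2\beta m+\tfrac12q^+\big).
\end{equation}
In particular, $q$ does not change sign.

\subsection*{Example 1. Chains without mean-field coupling}
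Let $\beta=0$ and assume (A2). The equations for $q$ in \eqref{ham} do not involve $m$, and the equations for $m$ are linear once $q$ is known. So every element of $\CC(y)$ is $n$-reducible. Since $n\le2n-2$ for $n\ge2$, the assumption $\beta>0$ cannot be removed from Theorem \ref{main}.

Example 1 of \cite{CT} is the case $n=1$, $\sigma=\alpha>0$. With $q^\circ=h(1)-h(0)>0$, equation \eqref{two} gives
$$
q(t)=\frac{2\alpha q^\circ}{(2\alpha+q^\circ)e^{\alpha(T-t)}-q^\circ}.
$$
The formula in \cite{CT} is $q\equiv q^\circ$, which is correct only at $t=T$. Its derivation identifies the jumps of $\widetilde E[h(x(T))\mid\mathcal F_t]$ with those of $h(x(t))$. The difference of these two processes is the conditional expectation of an integral over $[t,T]$. It depends on $x(t)$, and so it also jumps. The same step is used in the other two examples there.

\subsection*{Example 2. The two-state chain of mean-field type}
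Example 2 of \cite{CT} minimizes a terminal variance for a chain with states $a<b$. After relabelling the states as $0$ and $1$, it is the case
$$n=1,\qquad\alpha>0,\qquad\nu_{10}=a,\qquad\beta=b-a,\qquad\gamma=\beta^2,\qquad h=0.$$
Here $q(T)=\gamma(1-2m(T))$. An optimal control is nonzero exactly when $m(T)<\frac12$, which holds for instance if $m(0)+\alpha T<\frac12$.

\begin{proposition}\label{elliptic}
Let $n=1$, $h=0$ and $\alpha,\beta,\gamma,T>0$. For all but at most nine initial laws of full support, every nonzero optimal control has the form $\bar u(t)=q(t)\one_{\{x(t^-)=1\}}$, with
\begin{equation}\label{wp}
q(t)=\frac{\beta\En}{\kappa-\wp(t-t_0)},\qquad\kappa=\frac{\sigma^2+4\alpha\beta}{12}.
\end{equation}
Here $\En$ is the value of $H$, $t_0\in\CC$, and $\wp$ is a nondegenerate Weierstrass function, with invariants
$$g_2=12\kappa^2+\sigma\beta\En,\qquad g_3=-8\kappa^3-\sigma\beta\En\kappa-\tfrac14\beta^2\En^2.$$
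The function $q$ is not $0$-reducible. In particular, it cannot be obtained from any finite succession of algebraic, linear and Riccati equations.
\end{proposition}

\begin{proof}
For a nonzero optimal control, $q>0$ on $[0,T]$. Eliminating $m$ from \eqref{two} gives
$$
(q')^2=f(q):=q\Big(q\big(\sigma+\tfrac12q\big)^2+4\alpha\beta q-4\beta\En\Big),\qquad q''=\tfrac12f'(q).
$$
The quartic $f$ has simple roots unless $\En=0$ or $4\beta\En$ is a critical value of the cubic $q(\sigma+\frac12q)^2+4\alpha\beta q$. This excludes at most three values of $\En$. Now $\En=H\big(m(T),\gamma(1-2m(T))\big)$ is a polynomial of degree at most three in $m(T)$. It is nonconstant, since it equals $\alpha\gamma$ at $0$ and vanishes at $\frac12$. So at most nine values of $m(T)$ are excluded, and each determines at most one initial law.

In all other cases $f$ and $f'$ have no common zero, so $q$ is nonconstant. The function $w=\kappa-\beta\En/q$ satisfies $(w')^2=4w^3-g_2w-g_3$, and this cubic has simple roots. This proves \eqref{wp}.

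Suppose that $q$ lies in a chain \eqref{chain} with $d=0$. A step of type (a) does not change the algebraic closure. For a step of type (b), $\ov{\mathcal K_{j-1}}(Z)$ is a Picard--Vessiot extension of an algebraically closed field. It is therefore the function field of a connected linear algebraic group over that field \cite[Theorem 1.28]{PS}, and so is purely transcendental over it \cite{Che}. Apply Lemma \ref{quartic} down the chain, and finally to $\CC\subset\CC(t)$. We obtain a nonconstant solution of $(q')^2=f(q)$ in $\CC$, which is absurd.
\end{proof}

The control proposed in \cite[Example 2]{CT} is an affine function of a solution of a scalar Riccati equation. When it is nonzero, it is therefore not optimal, except possibly for the initial laws excluded above.

\subsection*{Example 3. The finite mean-field Schl\"ogl model}
Take $h(x)=x$, $\gamma=0$, $\beta>0$ and $n\ge2$, with arbitrary constant intensities $\nu_{ij}$. The feedback $\one_{\{x\ge1\}}$ of \cite[Example 3]{CT} corresponds to the terminal value $q(T)=(1,\dots,1)$. By Theorem \ref{main}, for almost every initial law each optimal control $q_i$ has order $2n-1$ near $T$ and is not $(2n-2)$-reducible.

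For instance, let $n=2$ and $\nu_{01}=\nu_{12}=\beta=1$, with the other $\nu_{ij}$ equal to zero. Near $T$ the optimality system is
$$
\left\{\begin{array}{ll}
m_1'=\mu_0-(q_1+M)\mu_1,\quad&q_1'=q_1-q_2+\frac12q_1^2+Mq_1+S,\\[3pt]
m_2'=\mu_1-(q_2+M)\mu_2,&q_2'=q_2+\frac12(q_2^2-q_1^2)+M(q_2-q_1)+S.
\end{array}\right.
$$
Conservation of $H$ lowers its order from four to three. For almost every initial law, no succession of linear systems and algebraic differential equations of first or second order produces $q_1$, $q_2$ or the mean.

\end{document}
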